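\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}
\allowdisplaybreaks
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\lab}{\mathsf{a}}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\pb}{\noindent\textbf{Proof.} }
\newcommand{\pe}{\hfill\rule{4pt}{8pt}\medskip}

\begin{document}

\title{The Price of an Unknown Unstable Exosystem in Constrained Optimal Coordination with Noisy Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\noindent\bf Abstract}: We study how accurately high-order agents with globally Lipschitz nonlinearities can be held at the solution of a constrained distributed optimization problem. Their outputs are measured in white noise of intensity $\sigma^2$, and their disturbances come from unknown, possibly unstable, linear exosystems. Let $\kappa$ count the coefficients and exponents of the disturbance, each weighted by the growth rate of its mode. No causal controller has long-run mean-square error below $2\sigma^2\kappa$, except on a null set of initial states and disturbance parameters. Conversely, given $\sigma$ and bounds on the Lipschitz constant and on the order and spectral radius of the exosystems, one controller attains, within any factor $1+\delta$, this value plus a term that depends only on the agents. For affine or nonexpansive agents we find the optimum exactly. For a single-output affine agent with matrix $A$ and a generic exosystem $S$ it is $2\sigma^2(H(A)+2H(S))$, against $2\sigma^2(H(A)+H(S))$ when $S$ is known, where $H$ sums the positive real parts of the eigenvalues. Agents that pool their measurements without delay pay the surcharge for a common exponent only once.

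\section{Introduction}

In optimal coordination, a network of physical agents must agree on the minimizer of a sum of private costs. A common design generates the minimizer by a distributed algorithm and lets each agent track it \cite{tdh}. Tang and Wang \cite{tw} carried this out for nonlinear agents with private constraint sets. They used a neural network for the unknown nonlinearity and an internal model for the disturbance, and obtained ultimately bounded errors. Unusually for nonlinear regulation, their disturbances may grow exponentially, and two disturbances in their first example can do so. Their controller measures the state exactly and knows the exosystem matrix. This leaves two questions: can a growing disturbance be learned along with the nonlinearity, and how small can the residual error really be?

Unknown exosystems have been treated by adaptive internal models \cite{nik,sim,mt} and by nonlinear ones \cite{bi,imp,wgcb}. Recent work covers trigonometric-polynomial disturbances \cite{hh} and harmonic exosystems with additive noise \cite{lw}. These works do not address exponential growth. Stochastic adaptive control suggests that learning should be free in the long run, since self-tuning regulators reach the optimal average cost of the known model \cite{gc}. For a known linear model, the least output power compatible with stabilization through white noise is $2\sigma^2$ times the sum of the unstable poles \cite{bmf}. A warning comes from statistics: in an explosive autoregression, the estimation error of least squares contributes a nonvanishing term to the prediction error \cite{fh}. To our knowledge, the optimal regulation error under an unknown unstable exosystem has not been determined, even for one linear agent.

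This paper determines it, for outputs measured in white noise. It makes three contributions.

First, for globally Lipschitz agents we prove a lower bound on the error of every causal controller, valid for almost every initial state and disturbance parameter (Theorem \ref{thm:lower}). Each unknown growing exponent $\lambda$ adds $2\sigma^2\re\lambda$ to the bound.

Second, we construct an output feedback that uses only $\sigma$, the agent orders, and bounds on the Lipschitz constant and on the order and spectral radius of the exosystems. Within any factor $1+\delta$, it attains the lower bound plus a term independent of the disturbance (Theorem \ref{thm:upper}). It needs no excitation condition and no parametrization of the nonlinearity.

Third, for affine or nonexpansive agents that extra term is zero, which gives the exact optimum (Corollary \ref{cor:exact}). For these agents, ignorance of the plant costs nothing in the long run. Ignorance of the exosystem costs nothing if and only if no mode grows exponentially. The same formula measures the benefit of sharing sensors.

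Several ideas are borrowed. The link between filtering error and information goes back to Duncan \cite{dun}, and the counting argument for almost every parameter follows Rissanen \cite{ris}. Likelihood-weighted observer banks and their regret bounds are classical \cite{mag,cbl}. The regulator combines the internal model structure of \cite{bi,imp} with high-gain domination \cite{gho,ql}.

Section \ref{sec:form} states the problem. Section \ref{sec:main} gives the design and both bounds. Section \ref{sec:ex} evaluates them in two examples, and Section \ref{sec:con} concludes.

{\sl Notation}: $\|\cdot\|$ is the Euclidean or spectral norm, and $\col(\cdot)$ stacks vectors. $H(A)$ is the sum of the positive real parts of the eigenvalues of $A$, with multiplicity. For a chain of vector integrators, or a stack of such chains, $A_0$, $G$ and $C$ denote the shift, input and output matrices. $P_\Omega$ is the projection onto a closed convex set $\Omega$.

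\section{Problem Formulation}\label{sec:form}

As in \cite{tw}, the agents are
\begin{align}\label{agent}
x_i^{(n_i)}=g_i(X_i)+u_i+d_i(t),\qquad d_i=D_iw_i,\quad \dot w_i=S_iw_i,\qquad i=1,\dots,N,
\end{align}
where $x_i,u_i\in\R^q$, $X_i=\col(x_i,\dots,x_i^{(n_i-1)})$, and the eigenvalues of $S_i$ have nonnegative real parts. Here $g_i$, $D_i$, $S_i$ and the initial states are all unknown. Only the output is measured, through
\begin{align}\label{sensor}
\mathrm{d}Y_i=x_i\,\mathrm{d}t+\sigma\,\mathrm{d}B_i,\qquad Y_i(0)=0,
\end{align}
with $\sigma>0$ and independent standard Brownian motions $B_i$. Symbols without an index denote stacked quantities. Thus $x=CX$ and $\dot X=F(X)+G(u+d)$, where $F(X)=A_0X+Gg(X)$.

Agent $i$ holds a cost $f_i$ and a set $\Omega_i\subset\R^q$, and communicates over a graph with weights $a_{ij}$.

\begin{ass}\label{a:cost}
The sets $\Omega_i$ are closed and convex and have a common point. Each $f_i$ is strongly convex with Lipschitz gradient on a neighborhood of $\Omega_i$.
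\end{ass}
\begin{ass}\label{a:graph}
The communication graph is connected, and $a_{ij}=a_{ji}\ge0$.
\end{ass}
\begin{ass}\label{a:bounds}
For known numbers $L,p,R$, each $g_i$ is globally $L$-Lipschitz, and each $S_i$ has order at most $p$ and spectral radius at most $R$.
\end{ass}

Let $y^*$ minimize $\sum_if_i$ over $\bigcap_i\Omega_i$. A {\it controller} is a measurable rule that computes $u(t)$ from $t$, the record of $Y$ on $[0,t]$, and possibly a random seed independent of $B$. We write $\underline J$ and $\overline J$ for the lower and upper limits, as $T\to\infty$, of
\[
\frac1T\int_0^T\sum_{i=1}^N\|x_i(t)-y^*\|^2\,\mathrm{d}t .
\]
The problem is to find the least achievable value of this error.

The answer involves an index of the disturbance. Each scalar component of $d$ has a unique expansion
\[
d^j(t)=\sum_{\lambda\in\Lambda}c_{j\lambda}(t)e^{\lambda t},\qquad j=1,\dots,Nq,
\]
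with polynomials $c_{j\lambda}$, where $\Lambda\subset\mathbb C$ is the set of distinct exponents that occur in $d$. Put $m_{j\lambda}=1+\deg c_{j\lambda}$, with $m_{j\lambda}=0$ if $c_{j\lambda}=0$, and define
\begin{align}\label{kappa}
\kappa_0(d)=\sum_{\lambda\in\Lambda}\sum_jm_{j\lambda}\,\re\lambda,\qquad \kappa(d)=\kappa_0(d)+\sum_{\lambda\in\Lambda}\re\lambda .
\end{align}
A {\it mode} is a real exponent or a conjugate pair. The {\it pattern} of $d$ records which modes are real, which are complex, and the integers $m_{j\lambda}$. Given its pattern, $d=d_\theta$ is determined by a real vector $\theta$ of exponents and coefficients. A real mode owns $1+\sum_jm_{j\lambda}$ coordinates of $\theta$, and a complex mode owns twice as many. So $\kappa$ is the sum, over all coordinates, of the growth rate of the corresponding mode.

We also need two indices of an agent. Let $\overline h(g_i)$ be the infimum of $\frac12\Tr(CP^{-1}C^\top)$ over the matrices $P>0$ that satisfy, for some $a>0$,
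\begin{align}\label{hbar}
2E^\top P\,[F_i(X+E)-F_i(X)]\le\|CE\|^2-a\|E\|^2\qquad\text{for all }X,E .
\end{align}
Let $\underline h(g_i)=H(A_i)$ if $F_i$ is affine with linear part $A_i$, and $\underline h(g_i)=0$ otherwise. Call agent $i$ {\it nonexpansive} if $E^\top P_0[F_i(X+E)-F_i(X)]\le0$ for some $P_0>0$ and all $X,E$.

\section{Main Result}\label{sec:main}

We first reduce coordination to estimation of the outputs. We then build the estimator and analyze the closed loop. Last, we prove the lower bound.

\subsection{Problem conversion}

The following high-gain inequality is standard \cite{gho}.

\begin{lem}\label{lem:hg}
Let $\xi=\col(\xi_1,\dots,\xi_l)$ with $\xi_j\in\R^q$. For every $L'\ge0$ there are $P>0$ and $a>0$ such that
$2\xi^\top P(A_0\xi+\Delta)\le\|\xi_1\|^2-a\|\xi\|^2$
whenever $\|\Delta_j\|\le L'\|\col(\xi_1,\dots,\xi_j)\|$ for all $j$.
\end{lem}
\pb The matrix $P_1=\int_0^\infty e^{-t}e^{-A_0^\top t}C^\top Ce^{-A_0t}\,\mathrm{d}t$ is positive definite and solves $P_1+A_0^\top P_1+P_1A_0=C^\top C$. For $\gamma\ge1$ put $z_j=\gamma^{1-j}\xi_j$, and define $P$ by $\xi^\top P\xi=z^\top P_1z/\gamma$. The left side is then at most $\|\xi_1\|^2-z^\top P_1z+2\gamma^{-1}\sqrt l\,L'\|P_1\|\|z\|^2$. Take $\gamma$ large. \pe

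\begin{lem}\label{lem:h}
The index $\overline h(g_i)$ is bounded by a constant depending only on $n_i,q,L$. If agent $i$ is affine or nonexpansive, then $\overline h(g_i)=\underline h(g_i)$.
\end{lem}
\pb Lemma \ref{lem:hg} gives one $P$ that satisfies \eqref{hbar} for every $L$-Lipschitz $g_i$. For a nonexpansive agent, $P+sP_0$ also satisfies \eqref{hbar} for all $s>0$, so $\overline h=0$.

Let the agent be affine with matrix $A$. Since $(C,A)$ is observable, the equation $A\Pi+\Pi A^\top-\Pi C^\top C\Pi+\e I=0$ has a stabilizing solution $\Pi>0$, and $P=\Pi^{-1}$ satisfies \eqref{hbar}. The eigenvalues of $A-\Pi C^\top C$ are the stable eigenvalues of the associated Hamiltonian matrix \cite{zdg}. As $\e\to0$, the spectrum of that matrix tends to the union of the spectra of $A$ and $-A$. Hence
\[
\Tr(C\Pi C^\top)=\Tr A-\Tr(A-\Pi C^\top C)\to2H(A).
\]
Conversely, let $AV=VA_u$, where the columns of $V$ are a basis of the unstable subspace. If $P$ satisfies \eqref{hbar}, then $P_u=V^\top PV$ satisfies $P_uA_u+A_u^\top P_u\le V^\top C^\top CV$. Therefore $2H(A)=2\Tr A_u\le\Tr(CVP_u^{-1}V^\top C^\top)\le\Tr(CP^{-1}C^\top)$. \pe

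Assumption \ref{a:cost} does not guarantee Lagrange multipliers. We therefore generate $y^*$ by a penalty flow in the spirit of \cite{ac}:
\begin{align}\label{gen}
\dot r_i=-r_i+P_{\Omega_i}\Big(r_i-\frac{\nabla f_i(r_i)}{1+t}-\sum_ja_{ij}(r_i-r_j)\Big),\qquad r_i(0)\in\Omega_i .
\end{align}

\begin{lem}\label{lem:gen}
Under Assumptions \ref{a:cost} and \ref{a:graph}, $r_i(t)\to y^*$ for every $i$.
\end{lem}
\pb The vector field is Lipschitz on $\Omega=\prod_i\Omega_i$ and leaves this set invariant. Put $\alpha=1/(1+t)$, $\tilde f(r)=\sum_if_i(r_i)$, $Q(r)=\frac14\sum_{i,j}a_{ij}\|r_i-r_j\|^2$ and $r^*=\col(y^*,\dots,y^*)$. Let $f_{\min}=\min_\Omega\tilde f$, and let $l_0$ be a strong convexity constant of $\tilde f$. The projection inequality gives $(\nabla Q+\alpha\nabla\tilde f+\dot r)^\top(r+\dot r-r^*)\le0$. Hence $U=Q+\alpha(\tilde f-f_{\min})+\frac12\|r-r^*\|^2$ satisfies $\dot U\le-(\nabla Q+\alpha\nabla\tilde f)^\top(r-r^*)$, and so
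\[
\dot U+l_0\alpha U\le-(2-l_0\alpha)Q+\alpha(1-l_0\alpha)[\tilde f(r^*)-\tilde f(r)]+l_0\alpha^2[\tilde f(r^*)-f_{\min}].
\]
For $\e>0$, the function $Q$ is positive on the compact set $\{r\in\Omega:\tilde f(r)\le\tilde f(r^*)-\e\}$. Thus $\tilde f(r^*)-\tilde f(r)\le\e+M_\e Q(r)$ on $\Omega$ for some $M_\e$. It follows that $\dot U\le\alpha(2\e-l_0U)$ for large $t$. Since $\int_0^\infty\alpha=\infty$ and $\e$ is arbitrary, $U\to0$. \pe

The steady-state input of agent $i$ is $c_i=-d_i-g_i(\col(y^*,0))$. Each of its components belongs to the class $\mathcal C$ of real signals annihilated by some monic polynomial of degree $p+1$ with roots of modulus at most $R$. Put $m=2p+2$ and $[c]=\col(c,\dots,c^{(m-1)})$. One internal model generates this whole class.

\begin{lem}\label{lem:im}
There is a globally Lipschitz $\varphi:\R^m\to\R$ such that $c^{(m)}=\varphi([c])$ for all $c\in\mathcal C$.
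\end{lem}
\pb The difference of $c,\tilde c\in\mathcal C$ is annihilated by the product of their polynomials. Therefore $|c^{(m)}(0)-\tilde c^{(m)}(0)|\le(1+R)^m\|[c](0)-[\tilde c](0)\|$. So the map $[c](0)\mapsto c^{(m)}(0)$ is well defined and Lipschitz, and it extends to $\R^m$ with the same constant \cite{mcs}. The identity holds at all times because $\mathcal C$ is shift invariant. \pe

Given an estimate $\hat x_i$ of its output, agent $i$ applies the regulator
\begin{align}\label{reg}
u_i^{(m)}=\varphi([u_i])-\gamma^{l}C_c\eta_i,\qquad \dot\eta_i=\gamma\big(A_c\eta_i+B_c(\hat x_i-r_i)\big),
\end{align}
where $l=n_i+m$ and $\varphi$ acts on each of the $q$ channels. The next lemma says that estimation errors reach the output almost without amplification.

\begin{lem}\label{lem:reg}
Let Assumption \ref{a:bounds} hold and let $\delta>0$. The parameters of \eqref{reg} can be chosen from $\delta,n_i,q,L,p,R$ so that the following holds. Put
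\[
\nu_i=\hat x_i-x_i+y^*-r_i,\qquad \xi=\col\big(X_i-\col(y^*,0),\,[u_i-c_i]\big).
\]
For every continuous $\hat x_i$ and all $T\ge0$,
\begin{align}
\int_0^T\|x_i-y^*\|^2&\le(1+\delta)\int_0^T\|\nu_i\|^2+M_0,\label{gain1}\\
\|\xi(T)\|^2+\int_0^T\|\xi\|^2&\le M_1\int_0^T\|\nu_i\|^2+M_0,\label{gain2}
\end{align}
with $M_0,M_1$ independent of $T$ and $\hat x_i$.
\end{lem}
\pb The function $\mathcal T_0(s)=(1+s)^{-2l}\sum_{j<l}\binom{2l}{j}s^j$ has relative degree $l+1$, and $1-\mathcal T_0(s)=O(s^l)$ at the origin. Given $\e>0$, choose $\varpi>1$ so that $|\mathcal T_0(\mathrm i\omega)|\le1+\e$ unless $\varpi^{-1/2}<|\omega|<\varpi^{1/2}$. Let
\[
\mathcal T(s)=\frac1k\sum_{j=1}^k\mathcal T_0(s/\varpi^j).
\]
At each frequency at most one summand exceeds $1+\e$ in modulus. So $\|\mathcal T\|_\infty\le1+\e+\|\mathcal T_0\|_\infty/k$, and we can arrange $\|\mathcal T\|_\infty^2<1+\delta$.

Write $\mathcal T=\mathsf n/\mathsf p$ with $\mathsf p$ monic and Hurwitz. Then $\mathsf p-\mathsf n=s^l\mathsf q$, and $\mathsf n/\mathsf q$ is strictly proper. Let $(A_c,B_c,C_c)$ consist of $q$ copies of its companion realization. In negative feedback with $1/s^l$, each copy gives the characteristic polynomial $\mathsf p$ and the transfer function $-\mathcal T$ from measurement error to output.

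By Lemma \ref{lem:im}, $\dot\xi=A_0\xi-\gamma^lGC_c\eta_i+\Delta$, where the only nonzero blocks of $\Delta$ are
\[
\Delta_{n_i}=g_i(X_i)-g_i(\col(y^*,0)),\qquad\Delta_l=\varphi([u_i])-\varphi([c_i]).
\]
Also $\hat x_i-r_i=\xi_1+\nu_i$. In the coordinates $z=\col(\xi_1,\gamma^{-1}\xi_2,\dots,\gamma^{1-l}\xi_l,\eta_i)$ we get $\dot z=\gamma(\mathcal Az+\mathcal B\nu_i)+\bar\Delta$. Here $(\mathcal A,\mathcal B)$ is the linear loop just described, and $\|\bar\Delta\|\le(L+(1+R)^m)\|z\|$ for all $\gamma\ge1$. The strict bounded real lemma \cite{zdg} gives $\mathcal P>0$ and $a>0$ with
\[
2z^\top\mathcal P(\mathcal Az+\mathcal B\nu_i)\le(1+\delta)\|\nu_i\|^2-\|\xi_1\|^2-2a\|z\|^2 .
\]
For large $\gamma$, the derivative of $z^\top\mathcal Pz/\gamma$ is therefore at most $(1+\delta)\|\nu_i\|^2-\|\xi_1\|^2-a\|z\|^2$. Integration gives both claims. \pe

\subsection{Solvability analysis}

It remains to estimate $x$. We use a bank of observers. Each one guesses the weights of a radial basis function network and the binary digits of $\theta$, and uses more digits as time passes.

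A {\it type} consists of a pattern, a rational rate $b_\lambda>0$ for each of its modes, a rational matrix $P>0$, a rational mesh $\e_0\in(0,1/4]$, and an integer $M\ge1$. Number the types $j=1,2,\dots$.

Fix a type. For each integer $s\ge0$, cover the shell $2^s\le1+\|X\|\le2^{s+1}$ by balls with centers $z$ in the shell and radius $\varrho_z=\e_02^s$. By scaling, the number of balls can be bounded independently of $s$. Define
\[
\psi_z(X)=\max\Big\{0,\,2-\frac{\|X-z\|}{\varrho_z}\Big\},\qquad g_W(X)=\frac{\sum_z\varrho_zW_z\psi_z(X)}{\sum_z\psi_z(X)},
\]
with weights $W_z\in\{-M,\dots,M\}^{Nq}$. The denominator is at least one. If $\psi_z(X)>0$, then $1+\|z\|\le2(1+\|X\|)$ and $\varrho_z\le2\e_0(1+\|X\|)$. This has three consequences.
\begin{itemize}
\item[(N1)] Only $O(\ln(2+\rho))$ of the functions $\psi_z$ are nonzero somewhere in the ball $\|X\|\le\rho$.
\item[(N2)] The networks of one type are locally Lipschitz and obey a common linear growth bound.
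\item[(N3)] If $g$ is $L$-Lipschitz and $M$ is large enough, rounding $g(z)/\varrho_z$ gives admissible weights with $\|g_W(X)-g(X)\|\le2\e_0(\sqrt{Nq}+2L)(1+\|X\|)$ for all $X$.
\end{itemize}

A {\it label} is a triple $\lab=(j,\theta,W)$. Let $\pi$ be the following distribution on labels. Type $j$ has probability $2^{-j}$. Given the type, the coordinates of $\theta$ are uniform on $[-M,M)$, the weights are uniform on their finite range, and all are independent.

For $t\in[k,k+1)$, $k=0,1,\dots$, put $d_\lab(t)=d_{\theta^{(k)}}(t)$. Here $\theta^{(k)}$ is obtained by rounding each coordinate of mode $\lambda$ down to a multiple of $2^{-\lceil b_\lambda k\rceil}$. The observer with label $\lab$ starts at zero and obeys
\begin{align}\label{obs}
\begin{split}
\mathrm{d}X_\lab={}&(A_0X_\lab+Gu)\,\mathrm{d}t\\
&+\mathbf 1_{\{t\ge j\}}\Big[G\big(g_W(X_\lab)+d_\lab\big)\mathrm{d}t+P^{-1}C^\top(\mathrm{d}Y-CX_\lab\,\mathrm{d}t)\Big].
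\end{split}
\end{align}
For a continuous adapted process $v$, let $\ell_t(v)=\sigma^{-2}\big(\int_0^tv^\top\mathrm{d}Y-\frac12\int_0^t\|v\|^2\big)$. The estimate is
\begin{align}\label{est}
\hat x(t)=\frac1{Z_t}\int CX_\lab(t)\,e^{\ell_t(CX_\lab)}\,\pi(\mathrm{d}\lab),\qquad Z_t=\int e^{\ell_t(CX_\lab)}\,\pi(\mathrm{d}\lab).
\end{align}
As written, the bank pools the measurements and inputs of all agents. The proof below uses \eqref{gen} only through the fact that $r_i\to y^*$. So any group of agents may run its own bank instead. With groups of one, neighbors exchange nothing but $r_i$.

\begin{thm}\label{thm:upper}
Let Assumptions \ref{a:cost}--\ref{a:bounds} hold and let $\delta>0$. The closed loop formed by \eqref{agent}, \eqref{sensor}, \eqref{gen}, \eqref{reg} and \eqref{est} has a unique solution on $[0,\infty)$. For all such $g$ and $d$ and every initial plant state, almost surely:
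\begin{itemize}
\item[1)] the long-run mean squares of $X$ and of $u+d$ are finite;
\item[2)] $\overline J\le2(1+\delta)\sigma^2\big(\kappa(d)+\sum_i\overline h(g_i)\big)$.
\end{itemize}
If the eigenvalues of the matrices $S_i$ are known, and the types use these values as their exponents, then 2) holds with $\kappa_0(d)$ in place of $\kappa(d)$.
\end{thm}

\pb The proof has four steps.

{\it Step 1: existence}. Fix integers $k$ and $\rho$. Consider times before $k$, and before any observer leaves the ball of radius $\rho$. All observers of types $j\ge k$ then coincide. Every other observer depends on finitely many digits of $\theta$ and, by (N1), on finitely many weights. So there are finitely many distinct observers, and the integrals in \eqref{est} are finite sums. The closed loop is a finite system of stochastic differential equations whose coefficients are locally Lipschitz in the state.

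We have $\|\hat x\|\le\max_\lab\|X_\lab\|$, and the noise enters \eqref{obs} additively with piecewise constant gain. By (N2) and Gronwall's inequality, the states of the plant, the regulators and the observers are bounded by a constant times $1+\max_{t\le k}\|B(t)\|$. The constant does not depend on $\rho$. Letting $\rho$ and then $k$ tend to infinity gives a unique global solution. The same construction with $Y$ as the driving process expresses $u$ as a causal functional of $Y$.

Put $I(T)=\int_0^T\|\hat x-x\|^2$ and $\overline h=\sum_i\overline h(g_i)$, and fix $\e\in(0,1/2)$. Below, constants hidden in $O(\cdot)$ may be random and may depend on $\e$, but not on $T$. Lemma \ref{lem:gen} and \eqref{gain2} give a constant $M_2$, independent of $\e$, with
\begin{align}\label{state}
\max_{t\le T}\|X(t)\|^2+\int_0^T(1+\|X\|^2)\le M_2\big(T+I(T)\big)+O(1).
\end{align}
We shall also use that a continuous local martingale $\mathcal M$ almost surely satisfies
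\begin{align}\label{mart}
|\mathcal M_T|\le\e'\langle\mathcal M\rangle_T+O(1)\qquad\text{for each }\e'>0.
\end{align}
This follows by writing $\mathcal M$ as a time-changed Brownian motion \cite{ry}.

{\it Step 2: a good observer}. Since $F$ is Lipschitz, inequality \eqref{hbar} survives small changes of $P$ if $a$ is reduced. So there is a rational block-diagonal $P$ that satisfies \eqref{hbar} for the stacked system and has $\Tr(CP^{-1}C^\top)\le2\overline h+\e$. Choose $\e_1>0$ so small that, for all $X$ and $E$,
\begin{align}\label{young}
2\e_1\|PG\|\,\|E\|\,(1+\|X\|+\|E\|)\le a\|E\|^2+\e(1+\|X\|^2).
\end{align}
Take a type with this $P$, the pattern of $d$, a small mesh and a large $M$. Choose its rates so that $b_\lambda\ln2>\re\lambda$, while the sum of $b_\lambda\ln2$ over all coordinates of $\theta$ is at most $\kappa(d)+\e$. Let $*$ be the label of this type that has the true $\theta$ and the weights $W^*$ of (N3).

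On $[k,k+1)$, the error $\|d_*-d\|$ is at most a polynomial in $k$ times $\sum_\lambda e^{k\re\lambda}2^{-b_\lambda k}$, which tends to zero. If the mesh is small enough, then from some time on
\[
\|g_{W^*}(X_*)-g(X_*)+d_*-d\|\le\e_1(1+\|X_*\|).
\]
Let $E=X_*-X$ and $V=E^\top PE$. For large $t$, It\^o's formula, \eqref{hbar} and \eqref{young} give
\[
\mathrm{d}V\le\big[-\|CE\|^2+\e(1+\|X\|^2)+\sigma^2(2\overline h+\e)\big]\mathrm{d}t+2\sigma(CE)^\top\mathrm{d}B .
\]
Put $I_*(T)=\int_0^T\|CE\|^2$. By \eqref{state} and \eqref{mart},
\begin{align}\label{good}
V(T)+(1-\e)I_*(T)\le\sigma^2(2\overline h+\e)T+\e M_2\big(T+I(T)\big)+O(1).
\end{align}
In particular, $\rho_T=\max_{t\le T}\|X_*(t)\|$ satisfies $\rho_T^2=O(1+T+I(T))$.

{\it Step 3: its prior weight}. Let $\mathcal S_T$ be the set of labels that agree with $*$ in the type, in $\theta^{(k)}$ for all $k\le T$, and in the weights of all $\psi_z$ that are nonzero somewhere in the ball of radius $\rho_T$. On $[0,T]$, the path $X_*$ solves \eqref{obs} for each of these labels. By uniqueness, their observers coincide with $X_*$ there, and so do their likelihoods.

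The dyadic grids are nested, so only the last rounding restricts $\theta$. Each prescribed weight contributes a fixed factor to the probability. By (N1) and the bound on $\rho_T$,
\begin{align}\label{mass}
\begin{split}
-\ln\pi(\mathcal S_T)&\le(\kappa(d)+\e)T+O(\ln(2+\rho_T))\\
&\le(\kappa(d)+\e)T+\e\big(T+I(T)\big)+O(1).
\end{split}
\end{align}

{\it Step 4: comparison}. It\^o's formula gives $\mathrm{d}e^{\ell_t(v)}=\sigma^{-2}e^{\ell_t(v)}v^\top\mathrm{d}Y$. Summing over the observers yields $\mathrm{d}Z=\sigma^{-2}Z\hat x^\top\mathrm{d}Y$ with $Z_0=1$. Hence
\[
\ell_T(\hat x)=\ln Z_T\ge\ell_T(CX_*)+\ln\pi(\mathcal S_T).
\]
By \eqref{sensor}, every $v$ satisfies
\[
2\sigma^2[\ell_T(x)-\ell_T(v)]=\int_0^T\|x-v\|^2+2\sigma\int_0^T(x-v)^\top\mathrm{d}B .
\]
Apply this to $v=\hat x$ and to $v=CX_*$, and use \eqref{mart}. We obtain
\[
(1-\e)I(T)\le(1+\e)I_*(T)-2\sigma^2\ln\pi(\mathcal S_T)+O(1).
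\]
Inserting \eqref{good} and \eqref{mass} gives
\[
I(T)\le2\sigma^2(\kappa(d)+\overline h)T+M_3\,\e\big(T+I(T)\big)+O(1),
\]
with $M_3$ independent of $\e$. The controller does not depend on $\e$. Letting $\e\to0$ along a sequence, we get $\limsup I(T)/T\le2\sigma^2(\kappa(d)+\overline h)$ almost surely. Since $r_i\to y^*$, statements 1) and 2) follow from \eqref{gain2} and \eqref{gain1}.

If the exponents are known, they are neither drawn nor rounded. Only the coefficients contribute to \eqref{mass}, and $\kappa_0$ replaces $\kappa$. \pe

\subsection{Optimality analysis}

Fix a pattern and a signal $d^0$ whose exponents lie on the imaginary axis. Let $\Theta$ be the open set of all $\theta$ for which the exponents, conjugates included, are distinct and have positive real parts, and the leading coefficients are nonzero. We consider the disturbances $d=d^0+d_\theta$. Every disturbance in \eqref{agent} has this form.

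\begin{thm}\label{thm:lower}
Let $g$ be globally Lipschitz. Fix any controller, which may depend on $g$, $y^*$, $d^0$ and the pattern. For Lebesgue-almost every initial state $X(0)$ and $\theta\in\Theta$, every closed-loop solution on $[0,\infty)$ satisfies
\[
\underline J\ge2\sigma^2\Big(\kappa(d)+\sum_i\underline h(g_i)\Big)\qquad\text{almost surely}.
\]
If the exponents are fixed and known, the same holds with $\kappa_0(d)$, for almost every initial state and almost all coefficients.
\end{thm}

\pb Write $\vartheta=(X(0),\theta)$. Let $\mathcal O$ be a compact box of such parameters, so small that the different exponents stay in disjoint closed discs in the open right half-plane. Let $K$ be the minimum of $\kappa+\sum_i\underline h(g_i)$ over $\mathcal O$. We may assume $K>0$. Fix $J_0\in(0,2\sigma^2K)$. Since $\kappa$ is continuous on $\Theta$ and countably many boxes and values $J_0$ suffice, it is enough to prove $\underline J\ge J_0$ for almost every $\vartheta\in\mathcal O$.

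Put $e=x-\col(y^*,\dots,y^*)$. We write $A\lesssim A'$ if $A\le T^sA'$ for all $T\ge T_0$, where $s$ and $T_0$ do not depend on the input or on the parameters in $\mathcal O$.

{\it Step 1: one input serves few parameters}. Fix an integrable input $u$ on $[0,T]$. Call $\vartheta\in\mathcal O$ {\it served} if the resulting trajectory has $\int_0^T\|e\|^2\le J_0T$. We claim that
\begin{align}\label{vol}
\mathrm{vol}\{\vartheta\in\mathcal O:\vartheta\text{ is served}\}\lesssim\exp(-KT).
\end{align}

Let $\vartheta$ and $\tilde\vartheta$ be served, and put $v=d-\tilde d$. This signal is annihilated by a monic polynomial of fixed degree $k$ with bounded coefficients. The input cancels in the difference of the two trajectories. So $\col(X_i-\tilde X_i,v_i,\dots,v_i^{(k-1)})$ obeys a system $\dot\xi=A_0\xi+\Delta$ as in Lemma \ref{lem:hg}. Its initial state is bounded, and $\int_0^T\|\xi_1\|^2\le4J_0T$. Integrating the inequality of that lemma gives
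\begin{align}\label{jets}
\|X(T)-\tilde X(T)\|\lesssim1,\qquad\|v^{(s)}(T)\|\lesssim1\quad\text{for each fixed }s.
\end{align}
For $s\ge k$ we used the annihilating polynomial.

Consider one scalar component of $v$. It is a sum of terms $v_\lambda=c(t)e^{\lambda t}-\tilde c(t)e^{\tilde\lambda t}$, where $c$ and $\tilde c$ have degree $n-1$ and $n=m_{j\lambda}\ge1$. The polynomials $(s-\lambda)^n(s-\tilde\lambda)^n$ of different terms are coprime. By the Chinese remainder theorem, each $v_\lambda$ is obtained from the component by a polynomial in $\partial=\mathrm{d}/\mathrm{d}t$. The coefficients of that polynomial are continuous on $\mathcal O\times\mathcal O$, hence bounded. So the derivative bounds in \eqref{jets} hold for each $v_\lambda$.

Put $\zeta=\lambda-\tilde\lambda$. Direct calculation gives, for $t\ge1$,
\begin{align*}
(\partial-\lambda)^{n-1}(\partial-\tilde\lambda)^nv_\lambda&=\zeta^nc^{(n-1)}e^{\lambda t},\\
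(\partial-\tilde\lambda)^nv_\lambda&=\zeta\big[nc^{(n-1)}+O(|\zeta|t^{n-1})\big]e^{\lambda t}.
\end{align*}
The constant $c^{(n-1)}$ is bounded away from zero on $\mathcal O$. At $t=T$, the first identity shows that $\zeta$ is exponentially small. The second then gives $|\zeta|\lesssim\exp(-T\re\lambda)$. Next,
\[
c(t)-\tilde c(t)=e^{-\lambda t}v_\lambda(t)+\tilde c(t)(e^{-\zeta t}-1).
\]
All derivatives of this polynomial at $T$ are $\lesssim\exp(-T\re\lambda)$. By Taylor's formula, so are its coefficients.

Thus every coordinate of $\theta-\tilde\theta$ owned by mode $\lambda$ is $\lesssim\exp(-T\re\lambda)$. The served values of $\theta$ therefore lie in a box of volume $\lesssim\exp(-T\min_{\mathcal O}\kappa)$.

Now fix $\theta$, and let agent $i$ be affine. For two served initial states, \eqref{jets} says $\|e^{A_iT}(X_i(0)-\tilde X_i(0))\|\lesssim1$. On the unstable subspace, $e^{-A_iT}$ has determinant $\exp(-H(A_i)T)$. So $X_i(0)$ is confined to a set of volume $\lesssim\exp(-H(A_i)T)$. Fubini's theorem proves \eqref{vol}.

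{\it Step 2: change of measure}. Feed the controller with the artificial record $Y_i(t)=y^*t+\sigma B_i(t)$, which does not depend on $\vartheta$. Let $Q_T(\vartheta)$ be the probability that the resulting input is integrable on $[0,T]$ and serves $\vartheta$. By \eqref{vol} and Fubini's theorem,
\begin{align}\label{avg}
\int_{\mathcal O}Q_T(\vartheta)\,\mathrm{d}\vartheta\lesssim\exp(-KT).
\end{align}

Return to the true closed loop with parameter $\vartheta$. Let $\mathcal E_T$ be the event $\int_0^T\|e\|^2\le J_0T$, and put
\[
\tau=T\wedge\inf\Big\{t:\int_0^t\|e\|^2>J_0T\Big\},\qquad\mathcal M_t=\frac1\sigma\int_0^{t\wedge\tau}e^\top\mathrm{d}B .
\]
Since $\langle\mathcal M\rangle_T\le J_0T/\sigma^2$, Girsanov's theorem applies \cite{ry}. Under the measure with density $\exp(-\mathcal M_T-\frac12\langle\mathcal M\rangle_T)$, the process $\tilde B(t)=B(t)+\sigma^{-1}\int_0^{t\wedge\tau}e$ is a Brownian motion independent of the seed, and the law of the seed is unchanged. On $\mathcal E_T$, the true record is $Y_i(t)=y^*t+\sigma\tilde B_i(t)$ for $t\le T$, and the input serves $\vartheta$. So $\mathcal E_T$ has probability at most $Q_T(\vartheta)$ under the new measure.

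Choose $\e>0$ with $K'=J_0/(2\sigma^2)+\e<K$. Where $\mathcal M_T\le\e T$, the density is at least $\exp(-K'T)$. The exponential martingale inequality bounds the probability of the remaining event. Hence
\[
\mathbb P(\mathcal E_T)\le\exp(K'T)\,Q_T(\vartheta)+\exp\Big(-\frac{\e^2\sigma^2T}{2J_0}\Big).
\]
By \eqref{avg}, the right side is summable over integers $T$ for almost every $\vartheta\in\mathcal O$. By the Borel--Cantelli lemma, only finitely many of the events $\mathcal E_T$ occur. Since $\int_0^T\|e\|^2$ is nondecreasing in $T$, we obtain $\underline J\ge J_0$.

If the exponents are fixed, then $\zeta=0$ and $\theta$ consists of the coefficients alone. The same proof gives the bound with $\kappa_0$. \pe

The exceptional null set cannot be removed, because a controller may be built for one particular disturbance. Together, the two theorems give the optimum.

\begin{cor}\label{cor:exact}
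Let Assumptions \ref{a:cost}--\ref{a:bounds} hold, and let every agent be affine or nonexpansive. Partition the agents into groups. Suppose that measurements and inputs are shared without delay inside each group, and that no information about them passes between groups. Let $\Lambda_k$ be the set of exponents in the disturbances of group $k$. Then the optimal error is
\begin{align}\label{opt}
J^*=2\sigma^2\Big(\sum_i\underline h(g_i)+\kappa_0(d)+\sum_k\sum_{\lambda\in\Lambda_k}\re\lambda\Big).
\end{align}
That is, for each $\delta>0$ one controller achieves $\overline J\le(1+\delta)J^*$ for all such data, and every controller has $\underline J\ge J^*$ for almost every $(X(0),\theta)$. Both statements hold almost surely. If the exosystem matrices are known, the optimum is \eqref{opt} without the last sum.
\end{cor}
\pb Apply Theorems \ref{thm:upper} and \ref{thm:lower} to each group, use Lemma \ref{lem:h}, and add the bounds. The parameters of a group are a subset of the coordinates of $(X(0),\theta)$, so its exceptional set is null in the full parameter space. \pe

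\begin{rem}
The surcharge has a simple explanation. A small change of $c$ and $\lambda$ changes $ce^{\lambda t}$ by a combination of $e^{\lambda t}$ and $te^{\lambda t}$. To keep the error bounded, the controller must keep acquiring digits of both parameters at rate $\lambda$. The only source of these digits is the error itself, which delivers information at rate at most $\|e\|^2/(2\sigma^2)$. By contrast, (N1) and (N3) show that learning $g$ to any fixed relative accuracy takes only $O(\ln T)$ digits.
\end{rem}

\begin{rem}
Suppose the agents are nonexpansive and share one matrix $S$ with simple eigenvalues, and that every mode appears in every channel. The optimum is $2\sigma^2H(S)$ times $Nq$ if $S$ is known. If $S$ is unknown, the factor is $N(q+1)$ with private sensors and $Nq+1$ with pooled sensors. For $q=1$ and $H(S)>0$, cooperation thus lowers the price of ignorance from a factor $2$ to a factor $1+1/N$.
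\end{rem}

\begin{rem}
For general Lipschitz agents we have not found the exact optimum. As $\delta\to0$, the two bounds differ by at most $2\sigma^2\sum_i\overline h(g_i)$, whatever the exosystems are. The global Lipschitz condition excludes the superlinear nonlinearities allowed in \cite{tw}. Finally, the observer bank is finite at each time but grows without bound, so Theorem \ref{thm:upper} establishes achievability and is not an efficient implementation.
\end{rem}

\section{Examples}\label{sec:ex}

We evaluate \eqref{opt} in two cases. Optimality is meant as in Corollary \ref{cor:exact}.

{\it Example 1}. Consider four oscillators
\[
\ddot x_i=-k_ix_i-\chi_i(\dot x_i)+u_i+d_i,\qquad i=1,\dots,4,
\]
with unknown $k_i>0$ and unknown nondecreasing Lipschitz friction laws $\chi_i$. They are nonexpansive with $P_0=\mathrm{diag}(k_i,1)$. Take disturbances of the form used in the first example of \cite{tw}: $d_1$ is constant, $d_2=c_2e^{\lambda t}$, $d_3$ is sinusoidal, and $d_4$ is $c_4e^{\lambda t}$ plus a sinusoid, with $\lambda>0$. The optimal error is $4\sigma^2\lambda$ if $\lambda$ is known. If $\lambda$ is unknown, it is $8\sigma^2\lambda$ with private sensors, and $6\sigma^2\lambda$ when agents 2 and 4 pool theirs. The unknown friction laws and frequencies add nothing.

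{\it Example 2}. Consider the unstable agent $\ddot x=\mu x+u+d$ with $\mu>0$ and $d=ce^{\alpha t}\cos(\omega t+\phi)$, where $c,\alpha,\omega>0$. Here $H(A)=\sqrt\mu$, $\kappa_0=2\alpha$ and $\kappa=4\alpha$. The optimal error is $2\sigma^2(\sqrt\mu+2\alpha)$ if $\alpha$ and $\omega$ are known, and $2\sigma^2(\sqrt\mu+4\alpha)$ if both are unknown. Knowledge of $\mu$ changes neither value.

\section{Conclusion}\label{sec:con}

For globally Lipschitz agents with noisy output sensors, an unknown unstable exosystem of bounded order and spectral radius can be learned together with the nonlinearity, but the learning leaves a permanent error. We bounded the optimal error from both sides and found it exactly for affine and nonexpansive agents. The exact value for other nonlinear agents, the effect of communication delay, and attainment by a controller of fixed order are left open.

\begin{thebibliography}{99}
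\bibitem{tdh} Y. Tang, Z. Deng, and Y. Hong, ``Optimal output consensus of high-order multiagent systems with embedded technique,'' {\it IEEE Trans. Cybern.}, vol. 49, 2019.
\bibitem{tw} Y. Tang and D. Wang, ``Neural network-based constrained optimal coordination for heterogeneous uncertain nonlinear multi-agent systems,'' arXiv:2005.10498, 2020.
\bibitem{nik} V. O. Nikiforov, ``Adaptive non-linear tracking with complete compensation of unknown disturbances,'' {\it Eur. J. Control}, vol. 4, 1998.
\bibitem{sim} A. Serrani, A. Isidori, and L. Marconi, ``Semi-global nonlinear output regulation with adaptive internal model,'' {\it IEEE Trans. Autom. Control}, vol. 46, 2001.
\bibitem{mt} R. Marino and P. Tomei, ``Output regulation for linear systems via adaptive internal model,'' {\it IEEE Trans. Autom. Control}, vol. 48, 2003.
\bibitem{bi} C. I. Byrnes and A. Isidori, ``Nonlinear internal models for output regulation,'' {\it IEEE Trans. Autom. Control}, vol. 49, 2004.
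\bibitem{imp} A. Isidori, L. Marconi, and L. Praly, ``Robust design of nonlinear internal models without adaptation,'' {\it Automatica}, vol. 48, 2012.
\bibitem{wgcb} S. Wang, M. Guay, Z. Chen, and R. D. Braatz, ``A nonparametric learning framework for nonlinear robust output regulation,'' arXiv:2309.14645, 2023.
\bibitem{hh} C. He and J. Huang, ``A canonical internal model for disturbance rejection for a class of nonlinear systems subject to trigonometric-polynomial disturbances,'' arXiv:2601.09471, 2026.
\bibitem{lw} B. Li and G. Weiss, ``Adaptive output regulation of linear systems with unknown harmonic exosystems and additive noise,'' arXiv:2611.12768, 2026.
\bibitem{gc} L. Guo and H.-F. Chen, ``The \AA str\"om--Wittenmark self-tuning regulator revisited and ELS-based adaptive trackers,'' {\it IEEE Trans. Autom. Control}, vol. 36, 1991.
\bibitem{bmf} J. H. Braslavsky, R. H. Middleton, and J. S. Freudenberg, ``Feedback stabilization over signal-to-noise ratio constrained channels,'' {\it IEEE Trans. Autom. Control}, vol. 52, 2007.
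\bibitem{fh} W. A. Fuller and D. P. Hasza, ``Properties of predictors for autoregressive time series,'' {\it J. Amer. Statist. Assoc.}, vol. 76, 1981.
\bibitem{dun} T. E. Duncan, ``On the calculation of mutual information,'' {\it SIAM J. Appl. Math.}, vol. 19, 1970.
\bibitem{ris} J. Rissanen, ``Universal coding, information, prediction, and estimation,'' {\it IEEE Trans. Inf. Theory}, vol. 30, 1984.
\bibitem{mag} D. T. Magill, ``Optimal adaptive estimation of sampled stochastic processes,'' {\it IEEE Trans. Autom. Control}, vol. 10, 1965.
\bibitem{cbl} N. Cesa-Bianchi and G. Lugosi, {\it Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{gho} J.-P. Gauthier, H. Hammouri, and S. Othman, ``A simple observer for nonlinear systems: applications to bioreactors,'' {\it IEEE Trans. Autom. Control}, vol. 37, 1992.
\bibitem{ql} C. Qian and W. Lin, ``Output feedback control of a class of nonlinear systems: a nonseparation principle paradigm,'' {\it IEEE Trans. Autom. Control}, vol. 47, 2002.
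\bibitem{zdg} K. Zhou, J. C. Doyle, and K. Glover, {\it Robust and Optimal Control}. Prentice Hall, 1996.
\bibitem{ac} H. Attouch and M.-O. Czarnecki, ``Asymptotic behavior of coupled dynamical systems with multiscale aspects,'' {\it J. Differential Equations}, vol. 248, 2010.
\bibitem{mcs} E. J. McShane, ``Extension of range of functions,'' {\it Bull. Amer. Math. Soc.}, vol. 40, 1934.
\bibitem{ry} D. Revuz and M. Yor, {\it Continuous Martingales and Brownian Motion}, 3rd ed. Springer, 1999.
\end{thebibliography}

\end{document}
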